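# The word length needed to linearize the bottleneck transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bottleneck transportation problem with $s$ sources and $n\ge s$ destinations becomes a linear transportation problem when its costs are replaced by rapidly growing integer weights. We ask how many bits per weight are needed if the weights may depend arbitrarily on the costs and on the (positive) demands, but must work for all supplies. For $s=2$, $O(\log n)$ bits suffice. For $s\ge3$ the worst case is $\Theta(sn)$ bits, and it is $(1-o(1))sn$ bits as $s\to\infty$. We prove bounds of the same precision for every number $L\ge3$ of distinct costs.

The construction also applies to linear costs. Replacing a cost matrix by an integer matrix with the same optimal solutions, for all supplies and demands, takes $(\frac12+o(1))\,sn\log_2 s$ bits per entry in the worst case as $s\to\infty$.

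**Keywords.** Transportation problem, bottleneck cost, word length, weight reduction, induced matching.

## 1 Introduction

An $s\times n$ transportation problem is specified by non-negative integer *supplies* $a_1,\dots,a_s$ and *demands* $b_1,\dots,b_n$ with a common total $A$. A *plan* is a non-negative matrix $x$ with row sums $a_i$ and column sums $b_j$. The *bottleneck* and the *linear* transportation problem ask for a plan that attains, respectively,

$$
\text{(BTP)}\quad \min\ \max_{x_{ij}>0}\ c_{ij},
\qquad\qquad
\text{(LTP)}\quad \min\ \sum_{i,j} w_{ij}x_{ij}.
$$

We assume $s\le n$ throughout, and all logarithms are to base 2.

For fixed $s$, the LTP can be solved in $O(n)$ time (see Zemel [18]), and Hochbaum & Woeginger [12] proved the same for the BTP. They also explain why the second result does not simply follow from the first. The weights $w_{ij}=A^{c_{ij}}$ do turn the BTP into an LTP, but they are too long for unit cost arithmetic. Is this a defect of one formula, or of every such reduction? A weight need not be a function of the single cost $c_{ij}$, and one might hope to obtain short weights from the structure of the whole matrix.

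Call an integer matrix $w$ a *linearization* of $c$ if, for all $a$ and $b$, every optimal plan of the LTP is optimal for the BTP. Only the order of the costs matters, so we take them from $\{0,\dots,L-1\}$ with $L\le sn$. The case $L=sn$ covers all cost matrices. Let $B(s,n,L)$ be the least $B\ge1$ such that each such matrix has a linearization with entries in $\{0,\dots,2^B-1\}$.

For a fixed vector $b$ of positive demands, a *$b$-linearization* has to work only for this $b$ and all supplies. The corresponding word length is $B_b(s,n,L)\le B(s,n,L)$. One cannot usefully fix the supplies as well: it then suffices to put weight 1 on the costs above the optimal value and weight 0 elsewhere.

Exponential weights are a standard device for bottleneck objectives; see e.g. Burkard & Rendl [8]. Frank & Tardos [10] showed how to shorten a linear objective to polynomial length in polynomial time. In the other direction, Håstad [11] and Alon & Vu [3] constructed threshold functions that need very large weights. The closest lower bounds in networks concern shortest paths. Bernstein, Bodwin & Wein [7] gave graphs on $v$ vertices whose shortest paths can only be preserved by weights of ratio $2^{\Omega(v)}$, and Wang & Wein [17] proved such a bound for integer weights in acyclic digraphs; see also [19]. We know of no earlier lower bound for linearizations of the BTP, nor of an earlier determination of the leading constants below.

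**Contribution of this note.** Let $\lambda$ be the concave, piecewise linear function that interpolates the values $\lambda(g)=\log(1+g)$ at $g=0,1,2,\dots$. For $3\le s\le n$ and $3\le L\le sn$ put

$$
h=\min\Big\{s,\ \frac{sn}{L-2}\Big\},\qquad \Phi=(L-2)\,\lambda(h).
$$

We prove that $B$ and $B_b$ are both $\Theta(\Phi)$, and that both are $(1+o(1))\Phi$ as $s\to\infty$, uniformly in $n$, $L$ and $b$ (Theorem 8). For $L=sn$ we have $sn-1<\Phi<sn$. So the crude rule of doubling the weight from each cost to the next is asymptotically optimal, and three sources already force $\Theta(n)$ bits per weight. Two sources need only $O(\log n)$ bits.

The lower bound has to extract growth from almost every entry of the matrix. To this end we cut the matrix into long induced matchings and connect their entries in series through a small switching network. The same construction shows that shortening the costs of an LTP, without changing its optimal plans for any $a$ and $b$, leaves $(\frac12+o(1))\,sn\log s$ bits per entry in the worst case (Theorem 9).

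**Organization of the note.** Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds for the BTP, and Section 5 treats linear costs.

## 2 Technical Preliminaries

We view rows and columns as the vertices of $K_{s,n}$, and cells as its edges. For a set $S$ of cells, $w(S)$ is the sum of their weights. A cycle $Z$ splits into two matchings $Z^+$ and $Z^-$. A *chord* of $Z$ is a cell outside $Z$ whose row and column both lie on $Z$. The *cross cells* of a matching are the cells $(i,j')$ for which $(i,j)$ and $(i',j')$ are distinct cells of the matching.

**Lemma 1** *Let $b$ be positive, let every column of $c$ contain a zero, and let $w$ be a $b$-linearization of $c$. Let $t\ge1$, and let $Z$ be a cycle such that all cells of $Z^-$ cost less than $t$, some cell of $Z^+$ costs at least $t$, and all chords cost at least $t$. Then $w(Z^+)\ge w(Z^-)+1$.*

**Proof.** Let $G$ be the set of cells of cost less than $t$, and let $I$ and $J$ be the rows and columns of $Z$. Then $Z^-$ is the only perfect matching between $I$ and $J$ in $G$. By duality for the assignment problem, there are numbers $u_i$ $(i\in I)$ and $v_j$ $(j\in J)$ with $u_i+v_j\le w_{ij}$ on $G\cap(I\times J)$ and with equality on $Z^-$. For $i\notin I$, choose $u_i$ so small that the inequality holds for all $j\in J$. For $j\notin J$, put $v_j=\min\{w_{ij}-u_i:(i,j)\in G\}$.

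Now the inequality holds on all of $G$, and each column has a cell in $G$ where it is tight. For $j\in J$ we take the cell of $Z^-$. Let $x$ ship each demand $b_j$ through the chosen cell, and let the supplies be the row sums of $x$. By weak duality, $x$ is cheapest among the plans supported in $G$. The optimal bottleneck value is below $t$, so all optimal plans of the LTP are supported in $G$. Hence $x$ is optimal for the LTP.

Moving one unit from $Z^-$ to $Z^+$ gives a plan that is not optimal for the BTP, and therefore not optimal for the LTP. Thus $w(Z^+)>w(Z^-)$. ∎

The next lemma uses Behrend's sphere argument [5], in the manner of the induced matching constructions of Ruzsa & Szemerédi [14] and Alon, Moitra & Sudakov [2]. Ordered families of this kind were studied by Behnezhad & Ghafari [4].

**Lemma 2** *Let $N=C^d$ for positive integers $C$ and $d$. The cells of an $N\times N$ matrix can be partitioned into a sequence of at most $2^d dC^2N$ matchings such that the cross cells of each matching lie in later matchings.*

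**Proof.** Index rows and columns by $\{0,\dots,C-1\}^d$. Classify the cells $(x,y)$ by the vector $x+y$ and the number $D=\|x-y\|^2$. These take at most $2^dN$ and $dC^2$ values, respectively, and every class is a matching. List the classes by non-increasing $D$. If $(x,y)$ and $(x',y')$ are distinct cells of one class, then $x-y'$ is the midpoint of the distinct vectors $x-y$ and $x'-y'$. Both have squared length $D$, so $\|x-y'\|^2<D$. ∎

We also use the *Beneš network* [6]; see [13, Section 3.2]. For $K$ a power of two, it is a digraph with $K$ inputs, $K$ outputs, and $O(K\log K)$ vertices and arcs, in which every bijection from inputs to outputs is realized by vertex-disjoint directed paths.

From now on let $d=\lceil\sqrt{\log s}\,\rceil$. The following lemma is the core of the lower bounds.

**Lemma 3** *Let $s$ be sufficiently large, let $n\ge s$, and let $m$ be an integer with $2^d\le m\le s/32^d$. For some $P\ge(1-O(d^{-2}))\,sn/m$, the cells of $K_{s,n}$ can be partitioned into a spanning tree $T$, a set $\Lambda$ of link cells, sets $M_1,\dots,M_P$ of $m$ cells each, relay cells $r_1,\dots,r_P$, and idle cells, with the following properties.*

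*(a) Every cell outside $T$ closes with $T$ a cycle of length at most six. For a link cell the length is four.*

*(b) Let $r$ be a relay cell, and let $S^+,S^-$ be disjoint subsets of $M_p\cup\{r\}$, not both empty. Then there is a cycle $Z$ with*

$$
S^+\subseteq Z^+\subseteq S^+\cup T,\qquad S^-\subseteq Z^-\subseteq S^-\cup T\cup\Lambda,
$$

*each of whose chords is idle or lies in some $M_{p'}$ with $p'>p$.*

**Proof.** Put $C=\lfloor(s/d^4)^{1/d}\rfloor$ and $N=C^d$. Since $2^{(d-1)^2}<s\le2^{d^2}$, the number being rounded lies between $2^{d-3}$ and $2^d$ for large $s$. Hence $C\le2^d$ and $s/(2d^4)\le N\le s/d^4$.

*The network.* Take $2N+2$ *terminals* $\sigma_0,\dots,\sigma_N,\tau_0,\dots,\tau_N$ and the smallest Beneš network with at least that many inputs. Give every terminal an arc to an input of its own and an arc from an output of its own. In the resulting digraph $H$, any family of ordered pairs of terminals in which no terminal occurs twice can be joined by vertex-disjoint directed paths.

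Reserve one row for every vertex of $H$, one column for every arc of $H$, and further columns $\beta,\alpha_0,\dots,\alpha_N$. This takes $O(N\log N)=O(s/d^2)$ rows and columns. The others are called *free*.

*Types.* Set aside $\lceil s/d^2\rceil$ free rows and split the rest into groups of $N$, leaving fewer than $N$ over. The rows of each group receive the types $1,\dots,N$, and all other free rows receive type 0. Treat the free columns in the same way, setting aside $\lceil n/d^2\rceil$ of them. A group of rows and a group of columns form a *tile*. The tiles cover $(1-O(d^{-2}))sn$ cells.

*The tree and the links.* The tree $T$ joins

- $\beta$ to all vertices of $H$;
- the column of each arc $(u,v)$ to the row $u$;
- $\alpha_x$ to $\tau_x$ and to all free rows of type $x$;
- $\sigma_y$ to all free columns of type $y$.

The link cell of the arc $(u,v)$ lies in the column of this arc and in row $v$. In $T$, every row is within distance three of $\beta$ and every column is within distance two. Property (a) follows, the cycle of a link cell being formed by $u$, $\beta$, $v$ and the column of the arc.

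*The sets $M_p$ and the relays.* Apply Lemma 2 to every tile. Cut each matching into sets of $m$ cells and discard the remainder. A tile loses at most $d\,8^dNm\le2d^54^{-d}N^2$ cells in this way. List the resulting sets tile by tile, and within a tile in the order of Lemma 2. This gives $M_1,\dots,M_P$ with $P$ as claimed.

At least $sn/d^4\ge sn/m\ge P$ cells have a row and a column that are both of type 0. Choose the relay cells among them. All cells not yet assigned are idle.

The rows of the cells in $M_p\cup\{r\}$ have distinct types, and so do the columns. A cross cell of this set either lies in a later matching of the same tile, or has exactly one of its row and column of type 0. So it is idle or lies in some $M_{p'}$ with $p'>p$.

*The cycle.* For $e=(i,j)\in S^+\cup S^-$, with row type $x$ and column type $y$, consider the path

$$
\sigma_y,\ j,\ i,\ \alpha_x,\ \tau_x .
$$

These paths are vertex-disjoint, and all their cells except $e$ lie in $T$. Traverse the path in the order shown if $e\in S^-$, and backwards if $e\in S^+$. Arrange the paths cyclically, and join the end of each to the start of the next by vertex-disjoint directed paths of $H$. Here an arc $(u,v)$ is traversed from row $u$ through the column of the arc to row $v$.

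We obtain a cycle $Z$. Let $Z^+$ consist of the cells traversed from a row to a column. Link cells are traversed from a column to a row, so the inclusions in (b) hold.

It remains to inspect the chords, column by column. The column $\beta$ is not on $Z$. The column of an arc on $Z$ has only two non-idle cells, and both are on $Z$. The non-idle cells of a column $\alpha_x$ on $Z$ lie in row $\tau_x$ and in the free rows of type $x$. Only one of the latter is on $Z$, so none of these cells is a chord. A free column on $Z$ has just one non-idle cell in a reserved row, and that cell is on $Z$. Hence every non-idle chord is a cross cell of $S^+\cup S^-$, which proves (b). ∎

Subtracting constants from rows and columns of $w$ changes neither the optimal plans nor the differences $w(Z^+)-w(Z^-)$. Let $\tilde w$ be the matrix obtained in this way that vanishes on $T$. Its entry at a cell outside $T$ is the alternating sum of $w$ along the cycle in (a). Therefore

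$$
0\le w_{ij}<2^B\ \text{ for all } i,j\quad\Longrightarrow\quad|\tilde w_{ij}|<2^{B+2}\ \text{ for all } i,j. \tag{1}
$$

The last tool is needed only in Section 5. Alon & Vu [3] proved that the largest absolute value $\chi_m$ of an entry in the inverse of an invertible $m\times m$ zero-one matrix is $m^{(1/2+o(1))m}$.

**Lemma 4** *There are a matrix $F\in\{0,\pm1\}^{m\times m}$ and a vector $y\ge\mathbf 1$ with $Fy\ge\mathbf 1$, such that $Fv\ge z\mathbf 1$ with $z\ge0$ implies $v_1\ge\chi_m z$.*

**Proof.** Start with an extremal zero-one matrix $F$, and permute its columns so that the first row of $F^{-1}$ contains an entry of absolute value $\chi_m$. Negate rows of $F$ to make this row of $F^{-1}$ non-negative. The open set $\{y:Fy>0\}$ is non-empty, so it contains a vector $y$ without zero coordinates, and necessarily $y_1>0$.

Negate the negative coordinates of $y$ together with the corresponding columns of $F$. This changes neither $Fy$ nor the first row of $F^{-1}$. Finally scale $y$ up. The implication follows from $v=F^{-1}(Fv)$. ∎

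## 3 Short linearizations

The general upper bound is the usual scaling argument, applied to cycles so that the total supply drops out.

**Lemma 5** *For $3\le s\le n$ and $3\le L\le sn$ we have $B(s,n,L)\le\Phi+1$.*

**Proof.** Let $g_\ell$ be the minimum of $s$ and the number of cells of cost $\ell$. Give the cells of cost $t$ the weight $\omega_t$, where $\omega_0=0$ and

$$
\omega_t=\prod_{\ell=1}^{t-1}(1+g_\ell)=1+\sum_{\ell=1}^{t-1}g_\ell\,\omega_\ell\qquad(t\ge1).
$$

Let $x^*$ be optimal for the BTP, and suppose that a plan $x$ uses a cell $e$ whose cost $t$ exceeds the optimal value. The difference $x-x^*$ is a circulation. So there is a cycle $Z$ with $e\in Z^+$, with $x>x^*$ on $Z^+$, and with $x<x^*$ on $Z^-$. The matching $Z^-$ has at most $s$ cells, all of cost less than $t$. Hence $w(Z^-)<\omega_t\le w(Z^+)$, and $x$ is not optimal for the LTP.

The average of $g_1,\dots,g_{L-2}$ is at most $h$. By concavity, $\log\omega_{L-1}=\sum_{\ell=1}^{L-2}\lambda(g_\ell)\le\Phi$. ∎

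For two sources one can do far better. The following observation is close in spirit to the $2\times n$ algorithms of Varadarajan [16] and Szwarc [15].

**Lemma 6** *Let $s=2$. Put $w_{ij}=c_{ij}$ if $c_{ij}$ is strictly larger than the other entry of its column, and $w_{ij}=0$ otherwise. Then $w$ is a linearization of $c$. Moreover, $B(2,n,L)\le1+\log n$.*

**Proof.** Let $x^*$ be optimal for the BTP, with value $\theta$. Suppose that a plan $x$ has, say, $x_{2j}>0$ with $c_{2j}>\theta$. Then $x^*_{2j}=0$ and $c_{1j}\le\theta$, so $w_{1j}=0$ and $w_{2j}>\theta$. Some column $k$ has $x^*_{2k}>x_{2k}$, and for this column $x_{1k}>0$ and $w_{2k}\le\theta$. Shifting flow from $(2,j),(1,k)$ to $(1,j),(2,k)$ lowers the linear cost, because $w_{2k}<w_{2j}$.

The argument survives if the at most $n$ non-zero weights are replaced by their ranks. ∎

The first matrix in Lemma 6 requires neither sorting nor longer words. For $s=2$, the BTP thus reduces in linear time to the LTP solved by Adolphson & Thomas [1].

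## 4 The lower bound

Fix positive demands $b$. We begin with a bound that uses only three sources. Its summation over triangles resembles the construction in [7, Section 2].

**Lemma 7** *For $3\le s\le n$ and $3\le L\le sn$ we have $B_b(s,n,L)\ge\min\{L,n\}/18$.*

**Proof.** Let $q=\min\{L-1,\lfloor n/6\rfloor\}$. The claim is trivial for $q=0$. Otherwise, for $1\le\ell\le q$ and distinct $u,v\in\{1,2,3\}$, create a column $(\ell,u,v)$ with cost 0 in row $u$, cost $\ell$ in row $v$, and cost $L-1$ elsewhere. All remaining columns are zero. Let $w$ be a $b$-linearization with $B$-bit entries. Let $\delta_\ell(u,v)$ be the weight in row $v$ minus the weight in row $u$ of column $(\ell,u,v)$, and let $D_\ell$ be the sum of these six numbers.

Apply Lemma 1 with $t=1$ to the 4-cycle on the rows $u,v$ and the columns $(1,u,v),(1,v,u)$. It gives $\delta_1(u,v)+\delta_1(v,u)\ge1$, and so $D_1\ge3$.

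Next let $\ell\ge2$ and $\{u,v,z\}=\{1,2,3\}$. The cells that define $\delta_\ell(u,v)$, $\delta_{\ell-1}(u,z)$ and $\delta_{\ell-1}(z,v)$ form a 6-cycle whose chords cost $L-1$. Lemma 1 with $t=\ell$ gives

$$
\delta_\ell(u,v)>\delta_{\ell-1}(u,z)+\delta_{\ell-1}(z,v).
$$

Summation yields $D_\ell>2D_{\ell-1}$. Thus $6\cdot2^B>D_q\ge3\cdot2^{q-1}$, and $B\ge\max\{1,q-1\}\ge(q+1)/3\ge\min\{L,n\}/18$. ∎

Now let $s$ be large. We construct a matrix that forces $(1-O(1/d))\Phi$ bits. Put

$$
k=2^d,\qquad \eta=\min\{h,\ s/64^d\}\ge1,\qquad m=\lfloor k\eta\rfloor,
$$

and apply Lemma 3. Split every $M_p$ into sets $E_{p,1},\dots,E_{p,k}$, where $E_{p,i}$ has $g_i=\lfloor i\eta\rfloor-\lfloor(i-1)\eta\rfloor$ cells, and put $E_{p,k+1}=\{r_p\}$. The cells of $E_{p,i}$ have *level* $(p-1)(k+1)+i$.

Define the costs as follows. Tree cells cost 0, link cells cost 1, idle cells cost $L-1$, and a cell of level $t$ costs $\min\{t,L-1\}$. Let $w$ be a $b$-linearization with $B$-bit entries. In what follows we consider only levels up to $L-1$.

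Apply Lemma 1 with $t=1$ to the cycle that a cell closes with $T$. This shows that $\tilde w\ge1$ on every cell outside $T$.

For $e\in E_{p,i}$ let $S_e=E_{p,1}\cup\dots\cup E_{p,i-1}$, and add the cell $r_{p-1}$ to $S_e$ if $p>1$ and $i\le k$. We claim that

$$
\tilde w(e)\ \ge\ 1+\tilde w(S_e). \tag{2}
$$

At level 1 the set $S_e$ is empty, and (2) has just been shown. If $e$ has level $t\ge2$, take the cycle of Lemma 3(b) for $S^+=\{e\}$ and $S^-=S_e$. All cells of $Z^-$ cost less than $t$, the cell $e$ costs $t$, and all chords cost at least $t$. So Lemma 1 applies. Since $\tilde w(Z^+)=\tilde w(e)$ and $\tilde w(Z^-)\ge\tilde w(S_e)$, this proves (2).

Write $\Pi_i=\prod_{j\le i}(1+g_j)$ with $\Pi_0=1$. Put $z_1=1$, and $z_p=1+\tilde w(r_{p-1})$ for $p>1$. Induction on $i$ in (2) gives

$$
\tilde w(e)\ge z_p\Pi_{i-1}\quad(e\in E_{p,i},\ i\le k),
\qquad\quad
\tilde w(r_p)\ge z_p(\Pi_k-1)\ge z_p\Pi_k/2 .
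$$

Let $\mu=\lambda(\eta)\ge1$. All $g_j$ lie in the interval $[\lfloor\eta\rfloor,\lfloor\eta\rfloor+1]$, on which $\lambda$ is affine with slope at most 1. Since $g_1+\dots+g_i>i\eta-1$, we get $\log\Pi_i\ge i\mu-1$. Consequently, a cell $e$ of level $t=(p-1)(k+1)+i$ satisfies

$$
\log\tilde w(e)\ \ge\ (p-1)(k\mu-2)+(i-1)\mu-2\ \ge\ \frac{k-2}{k+1}\,(t-1)\,\mu-2. \tag{3}
$$

We use (3) for $t=\min\{L-1,\,P(k+1)\}$. From $m\le k\eta$ and $\eta\le sn/(L-2)$ we obtain

$$
P(k+1)-1\ \ge\ Pk\ \ge\ (1-O(d^{-2}))\,\frac{sn}{\eta}\ \ge\ (1-O(d^{-2}))(L-2).
$$

Hence $t-1\ge(1-O(d^{-2}))(L-2)$.

Next, $\mu\ge(1-O(1/d))\lambda(h)$. This is trivial if $\eta=h$. Otherwise $\mu\ge\log s-6d$, while $\lambda(h)\le1+\log s$.

Finally, $\Phi\ge\log s$, because either $h=s$, or $L-2>n\ge s$ and $h\ge1$. The additive constants in (1) and (3) can therefore be absorbed, and

$$
B\ \ge\ (1-O(1/d))\,\Phi .
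$$

For the remaining, bounded values of $s$ we use Lemma 7, together with $\Phi\le L\log(1+s)\le s\log(1+s)\cdot\min\{L,n\}$. With Lemma 5, this proves our main result.

**Theorem 8** *There are absolute constants $\gamma,\kappa>0$ such that for all $3\le s\le n$, all $3\le L\le sn$, and all positive demand vectors $b$,*

$$
\max\Big\{\gamma,\ 1-\frac{\kappa}{\sqrt{\log s}}\Big\}\cdot\Phi\ \le\ B_b(s,n,L)\ \le\ B(s,n,L)\ \le\ \Phi+1 .
$$

*In particular, as $s\to\infty$ the word length is $(1-o(1))sn$ for unrestricted costs, and $(1+o(1))(L-2)\log s$ for $3\le L\le n$.* ∎

## 5 Linear costs

Call two real $s\times n$ matrices *equivalent* if their LTPs have the same optimal plans for all $a$ and $b$. In geometric terms, they induce the same regular subdivision of a product of two simplices [9]. Let $B^*(s,n)$ be the least $B\ge1$ such that every real matrix is equivalent to one with entries in $\{0,\dots,2^B-1\}$.

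The upper bound is the standard determinant estimate. A plan is optimal for a linear cost matrix $c$ if and only if no cycle $Z$ with $c(Z^+)>c(Z^-)$ has $Z^+$ in its support. It therefore suffices to find $w\ge0$ with

- $w(Z^+)-w(Z^-)\ge1$ whenever $c(Z^+)>c(Z^-)$, and
- $w(Z^+)=w(Z^-)$ whenever $c(Z^+)=c(Z^-)$.

This system is solved by a shifted multiple of $c$, and so it has a vertex solution. Each constraint has at most $2s+1$ non-zero coefficients, all equal to $\pm1$, counting the right-hand side. By Cramer's rule and Hadamard's inequality, a positive integer multiple of the vertex is integral and has entries at most $(2s+1)^{sn/2}$. Hence $B^*(s,n)\le1+\frac12sn\log(2s+1)$.

For the lower bound let $s$ be large. Apply Lemmas 3 and 4 with $m=\lfloor s/32^d\rfloor$, and number the cells of each $M_p$ from 1 to $m$. For a large number $R$, define $c$ to be

- 0 on $T$ and 1 on $\Lambda$;
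- $R^{2p-1}y_i$ on the $i$-th cell of $M_p$;
- $R^{2p}$ on $r_p$;
- $R^{2P+1}$ on the idle cells.

Let $w$ be an equivalent matrix with $B$-bit entries. Suppose that $c(Z^-)<c(Z^+)$ for a cycle $Z$, and that every chord of $Z$ costs more than $c(Z^-)$. Put unit supplies and demands on the vertices of $Z$, and zero elsewhere. Then $Z^-$ is the unique optimal plan, and therefore

$$
\tilde w(Z^+)\ge\tilde w(Z^-)+1. \tag{4}
$$

Applied to the 4-cycles of Lemma 3(a), this shows that $\tilde w>0$ on $\Lambda$.

Let $v^p\in\mathbb Z^m$ list the values of $\tilde w$ on $M_p$. Put $\rho_0=0$ and $\rho_p=\tilde w(r_p)$. For a row $f$ of $F$, let $S^+$ and $S^-$ consist of the cells of $M_p$ at which $f$ equals $+1$ and $-1$, respectively. Add $r_{p-1}$ to $S^-$ if $p>1$. The cycle of Lemma 3(b) then satisfies

$$
c(Z^+)-c(Z^-)\ \ge\ R^{2p-1}-R^{2p-2}-s\ >\ 0 .
$$

Its chords cost at least $R^{2p+1}$, which exceeds $c(Z^-)$ for large $R$. So (4) applies. Taking all rows of $F$, we get $Fv^p\ge(1+\rho_{p-1})\mathbf 1$.

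Now let $S^+=\{r_p\}$, and let $S^-$ consist of the first cell of $M_p$. Here $c(Z^+)-c(Z^-)\ge R^{2p}-R^{2p-1}y_1-s>0$, and the chords again cost at least $R^{2p+1}$. So (4) gives $\rho_p>v^p_1$.

By Lemma 4 and induction on $p$, we have $\rho_p\ge\chi_m(1+\rho_{p-1})$, and hence $\rho_P\ge\chi_m^P$. Since $Pm=(1-o(1))sn$ and $\log m=(1-o(1))\log s$, the bound (1) yields

$$
B+2\ \ge\ P\log\chi_m\ =\ \Big(\frac12-o(1)\Big)\,sn\log s .
$$

A matrix equivalent to a linearization is again a linearization. Hence $B^*(s,n)\ge B(s,n,sn)$, and Theorem 8 covers the bounded values of $s\ge3$. We have shown the following.

**Theorem 9** *For $3\le s\le n$ we have $B^*(s,n)=\Theta(sn\log s)$. As $s\to\infty$, uniformly in $n\ge s$,*

$$
B^*(s,n)=\Big(\frac12+o(1)\Big)\,sn\log s .
$$

∎

Both theorems concern explicit integer weights on the original network. They do not rule out reductions that enlarge the network or that handle long weights symbolically. For a fixed $s\ge3$ they determine the order of the word length, but not its leading constant.
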